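\documentclass[11pt, letterpaper]{article}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage[margin=1in]{geometry}
\usepackage[bookmarks=false]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem*{remark}{Remark}

\newcommand\eps{\varepsilon}
\newcommand\E{\mathbb{E}}
\newcommand\F{\mathcal{F}}

\begin{document}

\title{An Exact Multiplicative Azuma Inequality for Shrinking Ranges and for a Class of Unbounded Increments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multiplicative Azuma inequality of Kuszmaul and Qi bounds the upper tail of an adaptively generated sum whose terms all lie in one interval $[0,c]$. Storopoli recently found the best bound under that assumption when the number of terms is unrestricted.

We find the best such bound under weaker assumptions. The ranges may shrink over time, and the terms may be unbounded, provided that their expected overshoots are controlled by a function satisfying a convexity condition. Geometric, exponential and power-law decay all qualify. In each case the worst-case tail is a first-passage probability for an explicit Poisson process. For a subclass that includes exponential and power-law decay, we also find the worst case for every fixed number of terms. We apply the results to the total delay of operations run by an adversarial scheduler.
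\end{abstract}

\section{Introduction}

Many randomized algorithms are analyzed by adding up costs $X_1,\ldots,X_n\ge0$ whose distributions are chosen by an adaptive adversary. Throughout the paper, the $X_i$ are adapted to a filtration $(\F_i)$. Step $i$ is charged an amount $A_i\ge 0$ that is \emph{predictable}, meaning $\F_{i-1}$-measurable, and we write
\[Z_i=\sum_{l\le i}(X_l-A_l).\]
In this notation, the adaptive form of the multiplicative Azuma inequality reads as follows.

\begin{theorem}[Kuszmaul and Qi \cite{KQ}]\label{thm:KQ}
Suppose that $X_i\in[0,c]$ and $\E[X_i\mid\F_{i-1}]\le A_i$ for all $i$, and that $\sum_iA_i\le\mu$. Then for any $\delta>0$,
\[\Pr[Z_n\ge\delta\mu]\le\exp\left(-\frac{\delta^2\mu}{(2+\delta)c}\right).\]
\end{theorem}

Storopoli \cite{Storopoli} determined the smallest function of $\mu$, $\delta$ and $c$ that can be put on the right-hand side. Both results, however, need a single range $c$ for all the steps. They do not benefit when later steps have smaller ranges than earlier ones, and they do not apply to costs, such as waiting times, that have no upper bound.

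\paragraph{Replacing the range by a profile.}
A variable $X\ge0$ lies in $[0,c]$ and has mean at most $A$ if and only if $\E(X-t)_+\le A(1-t/c)_+$ for all $t\ge0$. We will allow other functions in place of $(1-t/c)_+$.

A \emph{profile} is a convex function $\Pi:[0,\infty)\to[0,1]$ such that $\Pi(0)=1$, $\Pi(t)\to0$ as $t\to\infty$, and the \emph{rate} $\rho=-\Pi'(0+)$ is finite. A profile is
\begin{itemize}
\item \emph{regular with span $c>0$} if it is linear between consecutive multiples of $c$, and
\begin{equation}\label{eq:logconvex}
\Pi(kc)^2\le\Pi((k-1)c)\,\Pi((k+1)c)\qquad\text{for }k=1,2,\ldots;
\end{equation}
\item \emph{regular with span $0$} if $\sqrt{\Pi}$ is convex.
\end{itemize}
The profile $(1-t/c)_+$ is regular with span $c$, and so is the geometric profile $\Pi(kc)=r^k$ for $0<r<1$. The profiles $e^{-t/b}$, $(1-t/b)_+^2$ and $(1+t/b)^{-\alpha}$, with $b,\alpha>0$, are regular with span $0$. The last of these permits infinite variance when $\alpha\le1$.

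Each profile has a \emph{jump function} $q$ and a \emph{reach function} $q^*$, defined for $u>0$ by
\[q(u)=\inf\{t\ge0:-\Pi'(t+)\le u\},\qquad q^*(u)=\frac1u\int_0^uq(v)\,dv.\]
The function $q$ is nonincreasing, vanishes for $u\ge\rho$, and satisfies $\Pi(t)=\int_0^\infty(q(u)-t)_+\,du$.

\paragraph{This paper: the exact tail.}
We divide the process into phases $1,\ldots,J$. Phase $j$ has a profile $\Pi_j$ and a budget $\mu_j>0$, and $\mu=\sum_j\mu_j$.

To describe the bound, cut $(0,\mu)$ into consecutive intervals of lengths $\mu_1,\ldots,\mu_J$, and take a Poisson point process of unit intensity on $(0,\mu)\times(0,\infty)$. A point $(\tau,u)$ with $\tau$ in the $j$th interval has \emph{jump} $q_j(u)$ and \emph{reach} $q_j^*(u)$. Let $L(\tau)$ be the sum of the jumps strictly before time $\tau$, minus $\tau$. Define
\[Z^*=\sup_{\text{points }(\tau,u)}\big(L(\tau)+\text{reach of }(\tau,u)\big).\]

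\begin{theorem}\label{thm:main}
Let $\Pi_1,\ldots,\Pi_J$ be regular profiles with spans $c_1\ge\cdots\ge c_J\ge0$. Let $j_1\le\cdots\le j_n$ be predictable phase labels. Suppose that, almost surely,
\[\E[(X_i-t)_+\mid\F_{i-1}]\le A_i\,\Pi_{j_i}(t)\quad\text{for all $i$ and $t\ge0$},\qquad\sum_{i:\,j_i=j}A_i\le\mu_j\quad\text{for all $j$}.\]
Then for any $\delta>0$,
\begin{equation}\label{eq:main}
\Pr\Big[\max_{i\le n}Z_i\ge\delta\mu\Big]\le\Pr[Z^*\ge\delta\mu].
\end{equation}
Moreover, the right-hand side is the supremum of $\Pr[Z_n\ge\delta\mu]$ over all $n$ and all such processes. This remains true if the $A_i$ and $j_i$ must be deterministic and $(Z_i)$ must be a martingale.
\end{theorem}

With one phase and $\Pi_1(t)=(1-t/c)_+$, the hypotheses are those of Theorem \ref{thm:KQ}. Since \eqref{eq:main} is optimal, it implies Theorem \ref{thm:KQ}, and in this case it coincides with Storopoli's bound. Giving every step its own phase relaxes the requirement in \cite{KQ} that all ranges be equal.

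\begin{cor}\label{cor:ranges}
Let $Z_0=0,Z_1,\ldots,Z_n$ be a supermartingale with $-a_i\le Z_i-Z_{i-1}\le b_i$, where the constants $a_i$ and $c_i=a_i+b_i$ are positive and $c_1\ge\cdots\ge c_n$. Then \eqref{eq:main} holds with $J=n$ and $\mu_i=a_i$, and with
\[q_i(u)=c_i\mathbf 1\{u<1/c_i\},\qquad q_i^*(u)=\min(c_i,1/u).\]
\end{cor}

\paragraph{Extensions.}
Theorem \ref{thm:main} is optimal among bounds that do not depend on the number of steps. In Section \ref{sec:fixed}, we find the exact worst case for a given $n$ and given deterministic charges. This covers all regular profiles of span $0$ whose rates are at most the reciprocals of the charges. It also covers certain lattice-valued processes.

In Appendix \ref{sec:necessity}, we show that condition \eqref{eq:logconvex} cannot be weakened. Every piecewise linear profile that violates it makes \eqref{eq:main} false when it follows a phase of range $c$. The same argument shows that the ordering of the spans cannot be dropped. We do not determine the worst case in those settings.

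\paragraph{An application: unbounded delays.}
In a concurrent system, one may know that a delayed operation always has a small expected remaining delay, without having any worst-case bound on that delay. In Sections \ref{sec:application} and \ref{sec:fixedapp}, we find the best tail bound on the total delay that follows from this information.

\subsection{Related Work}

The closest earlier work is that of Storopoli \cite{Storopoli}, who finds the exact upper and lower tails for adapted $[0,1]$-valued sums in terms of the sum of their conditional means. His results sharpen inequalities of Freedman \cite{Freedman73}, and he traces the optimal upper-tail strategy to Derman, Lieberman and Ross \cite{DLR} and to Rosen. The one-phase case of Theorem \ref{thm:main} with profile $(1-t/c)_+$ is his result, and we claim no novelty for it. Exact bounds for a fixed number of steps in $[-1,1]$ were found by Dzindzalieta \cite{Dzindzalieta} and Kato \cite{Kato}.

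Unequal ranges and unbounded increments are usually handled through moment generating functions \cite{Hoeffding,Freedman75}, or more precisely through convex comparison with a sum $S$ of independent variables, as in the work of Bentkus \cite{Bentkus04,Bentkus08}. In our setting, convex comparison bounds $\Pr[\sum_iX_i\ge y]$ by
\begin{equation}\label{eq:hinge}
\inf_{t<y}\frac{\E(S-t)_+}{y-t}.
\end{equation}
These methods need no regularity or ordering assumptions, but in general they do not give the worst-case tail. Section \ref{sec:fixedapp} has an example.

Two of our ingredients are classical. The extremal process is a form of \emph{bold play}, and we prove it optimal by checking that no single step can improve on it, following Dubins and Savage \cite{DS}. The reach $q^*$ is the Hardy--Littlewood maximal function of $q$, which is known to solve the problem for one step \cite{BD,MN}. The main new ingredient is a weak form of concavity that makes a bold step optimal and is also preserved by bold steps (Lemmas \ref{lem:onestep} and \ref{lem:closure}).

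\section{The Exact Multiplicative Azuma Inequality}\label{sec:main}

This section proves Theorem \ref{thm:main} and Corollary \ref{cor:ranges}. We first describe the extremal strategy, then study its failure probability on a grid, and finally let the step size tend to zero.

\subsection{Bold Steps}

Fix a profile $\Pi$ with rate $\rho$, and let $Q(u)=\int_0^uq=uq^*(u)$. The function $q^*$ is continuous and nonincreasing, and $q(u)\le q^*(u)\le1/u$. For all $t\ge0$,
\begin{equation}\label{eq:Q}
Q(u)\le tu+\Pi(t),\qquad\text{with equality at }t=q(u).
\end{equation}
For $x>0$, let $H(x)$ be the length of the interval $\{u>0:q^*(u)\ge x\}$. Then $H$ is nonincreasing and left-continuous, $H(x)\le1/x$, and $Q(H(x))=xH(x)$. By \eqref{eq:Q}, we have $q^*(u)\ge x$ exactly when $u(x-t)\le\Pi(t)$ for all $t\ge0$. Hence
\begin{equation}\label{eq:H}
H(x)=\inf_{0\le t<x}\frac{\Pi(t)}{x-t}.
\end{equation}
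Define $p_x$ by replacing the largest values of $q$ by their average:
\[p_x(u)=\begin{cases}x&\text{if }u\le H(x),\\ q(u)&\text{if }u>H(x).\end{cases}\]
In the second case $p_x(u)<x$. The definition of $H$ and Jensen's inequality give
\begin{equation}\label{eq:p}
\int_0^up_x=\min(xu,Q(u)),\qquad\int_0^\infty p_x=1,\qquad\int_0^\infty(p_x-t)_+\le\Pi(t).
\end{equation}

We call the distance from the process to its target the \emph{gap}. Let $0<a\le1/\rho$. A \emph{bold step of size $a$} from gap $g\ge0$ sets $x=g+a$, draws $u$ uniformly from $(0,1/a)$, and outputs $X=p_x(u)$. The new gap is $x-X$. Since $p_x$ vanishes beyond $1/a$, it follows from \eqref{eq:p} that
\[\E X=a\qquad\text{and}\qquad\E(X-t)_+\le a\Pi(t)\quad\text{for all }t\ge0.\]
The new gap is zero exactly when $q^*(u)\ge g+a$. A zero gap stays zero, because $q^*(1/a)=a$.

Now take bold steps of sizes $a_1,\ldots,a_m$, with jump functions $q_1,\ldots,q_m$ and independent draws $u_1,\ldots,u_m$. Starting from gap $g>0$, the final gap is zero if and only if
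\begin{equation}\label{eq:discrete}
\max_{r\le m}\Big(\sum_{l<r}\big(q_l(u_l)-a_l\big)+q_r^*(u_r)-a_r\Big)\ge g.
\end{equation}

The convexity conditions in the definition of regularity are used only in the next lemma.

\begin{lemma}\label{lem:chord}
If $\Pi$ is regular with span $c$, then $H$ lies on or below its chord on every closed interval in $(0,\infty)$ of length at least $c$.
\end{lemma}

\begin{proof}
Suppose that $c=0$. The function $(v,w)\mapsto v^2/w$ is convex for $w>0$ and nondecreasing in $v\ge0$. Since $\sqrt\Pi$ is convex, $\Pi(t)/(x-t)$ is jointly convex on $\{0\le t<x\}$. By \eqref{eq:H}, $H$ is convex.

Suppose that $c>0$. Rescale so that $c=1$, and let $\pi_k=\Pi(k)$. The ratio in \eqref{eq:H} is monotone in $t$ between consecutive integers, and it is nondecreasing on the last such interval before $x$. Therefore
\begin{equation}\label{eq:Hlattice}
H(x)=\min_{k\in\mathbb Z,\ 0\le k<x}\frac{\pi_k}{x-k}.
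\end{equation}
When $\pi_k>0$, we have $\pi_{k+1}<\pi_k$. Put $\beta_k=k+1/(1-\pi_{k+1}/\pi_k)$. Then
\begin{equation}\label{eq:beta}
(x-k)\pi_{k+1}<(x-k-1)\pi_k\quad\Longleftrightarrow\quad x>\beta_k.
\end{equation}

We first treat an interval $[x,x+1]$, where we may assume that $H(x)>0$. We claim that \eqref{eq:Hlattice} has a minimizer $k$ at $x$ such that $k$ or $k+1$ is a minimizer at $x+1$. If $\pi_1=0$, then $x\le1$, and the minimizers $0$ and $1$ work. Otherwise \eqref{eq:logconvex} shows that all $\pi_k$ are positive and that $\beta_{k+1}\ge\beta_k+1$. By \eqref{eq:beta}, the number of indices $l$ with $\beta_l<x$ is a minimizer at $x$. This number grows by at most one between $x$ and $x+1$, which proves the claim.

If $k$ is a minimizer at both ends, then the convex function $z\mapsto\pi_k/(z-k)$ is at least $H$ on the interval and equals $H$ at both ends, so we are done. If $k+1$ is a minimizer at $x+1$, let $w=x-k$ and $\theta\in[0,1]$. By \eqref{eq:H},
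\begin{equation}\label{eq:two}
(w+\theta)H(x+\theta)\le\pi_k,\qquad(w+\theta-1)H(x+\theta)\le\pi_{k+1}.
\end{equation}
Adding these with weights $1-\theta$ and $\theta$ gives
\[H(x+\theta)\le(1-\theta)\frac{\pi_k}{w}+\theta\frac{\pi_{k+1}}{w}=(1-\theta)H(x)+\theta H(x+1).\]

Finally, suppose that $H$ exceeds its chord $\ell$ somewhere on a longer interval. As $H$ is upper semicontinuous, $H-\ell$ has a leftmost maximizer, which is an interior point. The chord inequality then fails on any unit subinterval that has this point in its interior. This is a contradiction.
\end{proof}

\subsection{A Weak Form of Concavity}

In this subsection, fix a regular profile with span $c$ and a step size $0<a\le1/\rho$. If $c=0$, let $\Lambda=[0,\infty)$. If $c>0$, assume that $c$ is a multiple of $a$, and let $\Lambda=\{0,a,2a,\ldots\}$. In both cases, bold steps keep the gap in $\Lambda$.

We call $U:\Lambda\to[0,1]$ \emph{$c$-concave} if $U(0)=0$ and
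\begin{equation}\label{eq:concave}
U(g_2)\ge\lambda U(g_1)+(1-\lambda)U(g_3),\qquad\text{where }\lambda=\frac{g_3-g_2}{g_3-g_1},
\end{equation}
for all $g_1<g_2<g_3$ in $\Lambda$ such that $g_1=0$ or $g_3-g_1\ge c$. The case $g_1=0$ says that $U(g)/g$ is nonincreasing. Letting $g_3\to\infty$ shows that $U$ is nondecreasing.

For positive $x\in\Lambda$, let $D_x=[0,x]$ if $c=0$. If $c>0$, let $D_x$ consist of $0$ and the positive numbers among $x,x-c,x-2c,\ldots$. Every value of $x-p_x$ lies in $D_x$. Let $\bar U_x$ be the function on $[0,x]$ that interpolates $U$ linearly between the points of $D_x$. If $U$ is $c$-concave, then \eqref{eq:concave} shows that
\begin{equation}\label{eq:interp}
\bar U_x\text{ is concave and nondecreasing},\qquad\bar U_x\le U\text{ on }\Lambda\cap[0,x],\qquad\bar U_x=U\text{ on }D_x.
\end{equation}

We think of $U(g)$ as the probability of missing the target from gap $g$. Define
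\[\gamma_U(x)=\int_0^\infty\big(U(x)-U(x-p_x(u))\big)\,du,\qquad TU(g)=U(g+a)-a\,\gamma_U(g+a).\]
Thus $TU(g)$ is the expected value of $U$ after one bold step from $g$. The next lemma shows that no admissible step does better.

\begin{lemma}\label{lem:onestep}
Let $U$ be $c$-concave, let $x\in\Lambda$ be positive, and let $A\ge0$. If $X$ takes values in $\Lambda$ and $\E(X-t)_+\le A\Pi(t)$ for all $t\ge0$, then
\[\E\,U\big((x-X)_+\big)\ge U(x)-A\,\gamma_U(x).\]
\end{lemma}

\begin{proof}
We may assume that $A>0$. Let $\tilde X=\min(X,x)$. We claim that for $0\le t<x$,
\begin{equation}\label{eq:stoploss}
\E(\tilde X-t)_+\le A\int_0^\infty(p_x-t)_+.
\end{equation}
Write $\Pr[X>t]=Au$, where we may assume that $u>0$. By \eqref{eq:Q},
\[\E[X\mathbf 1\{X>t\}]\le Au\,q(u)+\E(X-q(u))_+\le AQ(u).\]
Therefore $\E(\tilde X-t)_+\le A\big(\min(xu,Q(u))-tu\big)$. By \eqref{eq:p} this equals $A\int_0^u(p_x-t)$, which gives \eqref{eq:stoploss}.

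The function $\phi(y)=U(x)-\bar U_x(x-y)$ is convex and nondecreasing on $[0,x]$, with $\phi(0)=0$. It is therefore a bounded pointwise limit of nonnegative combinations of the functions $(y-t)_+$. So \eqref{eq:stoploss} gives $\E\phi(\tilde X)\le A\int\phi(p_x)=A\gamma_U(x)$. Since $U\ge\bar U_x$, the lemma follows.
\end{proof}

To apply Lemma \ref{lem:onestep} repeatedly, we need the following key lemma.

\begin{lemma}\label{lem:closure}
If $U$ is $c$-concave, then so is $TU$. Moreover, for all $g\in\Lambda$,
\begin{equation}\label{eq:sandwich}
\frac{g}{g+a}\,U(g+a)\le TU(g)\le U(g).
\end{equation}
\end{lemma}

\begin{proof}
Write $G_x(u)=x-p_x(u)$. For $x=g+a$ and $u$ uniform on $(0,1/a)$, the variable $G_x$ lies in $D_x$ and has mean $g$, and $TU(g)=\E U(G_x)$. The lower bound in \eqref{eq:sandwich} holds because $U(G_x)\ge G_x\,U(x)/x$. The upper bound holds because $\E\bar U_x(G_x)\le\bar U_x(g)\le U(g)$, by Jensen's inequality and \eqref{eq:interp}. In particular, $TU$ takes values in $[0,1]$ and $TU(0)=0$.

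\medskip\noindent\textbf{Chords from zero.} By \eqref{eq:sandwich}, for $g>0$,
\[\frac{TU(g)}{g}\ge\frac{U(g+a)}{g+a}\ge\frac{TU(g+a)}{g+a}.\]
When $c>0$, this says that $TU(g)/g$ is nonincreasing on the grid $\Lambda$. When $c=0$, chords from zero are covered by the next case.

\medskip\noindent\textbf{Chords of length at least $c$.} Let $g_1<g_2<g_3$ be in $\Lambda$ with $g_3-g_1\ge c$, and let $\lambda$ be as in \eqref{eq:concave}. Put $x_k=g_k+a$ and $h=H(x_1)\le1/a$. We use the same draw $u$ for all three gaps.

If $u>h$, then $G_{x_k}(u)=x_k-q(u)$ for $k=1,2,3$. These points are a translate of $g_1,g_2,g_3$, so \eqref{eq:concave} applies to them. If $u\le h$, then $G_{x_1}(u)=0$. It therefore suffices to prove that
\begin{equation}\label{eq:remainder}
\int_0^hU(G_{x_2}(u))\,du\ge(1-\lambda)\int_0^hU(G_{x_3}(u))\,du.
\end{equation}
By \eqref{eq:interp}, replacing $U$ by $\bar U_{x_3}$ leaves the right side unchanged and does not increase the left side. The function $\bar U_{x_3}$ is a bounded pointwise limit of nonnegative combinations of the functions $g\mapsto\min(g,s)$ with $s>0$. So it suffices to prove \eqref{eq:remainder} for one such function.

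For real $x\in[x_1,x_3]$, define
\[F(x)=\int_0^h\min(G_x(u),s)\,du,\qquad F_0(x)=s\,(h-H(x)),\qquad F_1(x)=\int_0^h\min(x-q(u),s)\,du.\]
Let $\ell$ be the chord of $F$ over $[x_1,x_3]$. Since $F(x_1)=0$, it is enough to show that $F\ge\ell$. We use three observations.
\begin{enumerate}
\item \emph{$F$ is continuous.} For fixed $u$, the map $x\mapsto G_x(u)$ is continuous at $x_0$ unless $q^*(u)=x_0>q(u)$. The set of such $u$ has measure zero, because $q=x_0$ almost everywhere on any interval where $q^*=x_0$. Dominated convergence now applies.
\item \emph{$F_0\ge\ell$.} We have $F\le F_0$, because $G_x$ vanishes on $(0,H(x)]$. So $\ell$ lies below the chord of $F_0$, and that chord lies below $F_0$ by Lemma \ref{lem:chord}.
\item \emph{If $F(x)<F_0(x)$, then $F(x)=F_1(x)$.} In this case $x-q(u)<s$ for some $u>H(x)$, and hence for all $u\le H(x)$. Thus $F_1(x)-F(x)=\int_0^{H(x)}(x-q(u))\,du=0$.
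\end{enumerate}
Suppose that the set $\{F<\ell\}$ is nonempty. By the first observation, it contains an open interval at whose endpoints $F=\ell$. By the other two, $F$ agrees on this interval with the concave function $F_1$. Then $F\ge\ell$ on the interval, a contradiction.
\end{proof}

The adversary may also spend a large charge in a single step. The next lemma, together with Lemma \ref{lem:onestep}, shows that several small bold steps do at least as well.

\begin{lemma}\label{lem:split}
Let $U$ be $c$-concave, let $g\in\Lambda$ be positive, and let $k\ge0$ be an integer. With $x=g+ka$,
\[T^kU(g)\le U(x)-ka\,\gamma_U(x).\]
\end{lemma}

\begin{proof}
For a $c$-concave function $W$ and positive $y,z\in\Lambda$, define the slope
\[\sigma_W(z,y)=\frac{W(z)-W(z-\min(y,z))}{\min(y,z)}.\]
All integrals in this proof are over the set $\{u:p_x(u)>0\}$, which has finite length. We have $\gamma_U(x)=\int p_x\,\sigma_U(x,p_x)$. Also $\sigma_U(x,y)\le U(x)/x$, because $U(g)/g$ is nonincreasing.

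We claim that for every positive $z\le x$ in $\Lambda$,
\begin{equation}\label{eq:test}
\gamma_W(z)\ge\int p_x\,\sigma_W(z,p_x).
\end{equation}
To see this, take a small $A>0$. Choose $u$ according to the subprobability density $A\,p_x(u)/\min(p_x(u),z)$ and set $X=\min(p_x(u),z)$. With the remaining probability, set $X=0$. Then
\[\E(X-t)_+=A\int p_x\Big(1-\frac{t}{\min(p_x,z)}\Big)_+\le A\int(p_x-t)_+\le A\Pi(t).\]
Applying Lemma \ref{lem:onestep} to $W$, $z$ and $X$ gives \eqref{eq:test}. We use \eqref{eq:test} twice, each time comparing slopes at an arbitrary positive value $y$ of $p_x$.

First take $W=U$ and a positive $z\in D_x$. If $y\ge z$, then $\sigma_U(z,y)=U(z)/z\ge U(x)/x\ge\sigma_U(x,y)$. If $y<z$, then $z-y$ and $x-y$ lie in $D_x$, and the concavity of $\bar U_x$ gives $\sigma_U(z,y)\ge\sigma_U(x,y)$. Hence
\begin{equation}\label{eq:gammamono}
\gamma_U(z)\ge\gamma_U(x)\qquad\text{for all positive }z\in D_x.
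\end{equation}

Next, for $k\ge1$, take $W=TU$ and $z=x-a$. The function $W$ is $c$-concave by Lemma \ref{lem:closure}. If $y\ge z$, then \eqref{eq:sandwich} gives $\sigma_W(z,y)=W(z)/z\ge U(x)/x\ge\sigma_U(x,y)$. If $y<z$, then by \eqref{eq:gammamono},
\[W(z)-W(z-y)=U(x)-U(x-y)+a\big(\gamma_U(x-y)-\gamma_U(x)\big)\ge U(x)-U(x-y).\]
Hence $\gamma_{TU}(x-a)\ge\gamma_U(x)$.

We finish by induction on $k$. The case $k=0$ is trivial. For $k\ge1$, the inductive hypothesis for $TU$ gives
\[T^kU(g)\le TU(x-a)-(k-1)a\,\gamma_{TU}(x-a)\le U(x)-ka\,\gamma_U(x).\qedhere\]
\end{proof}

\subsection{Passing to the Limit}

For $\kappa\ge1$, the stretched profile $t\mapsto\Pi(t/\kappa)$ is at least $\Pi$. It has rate $\rho/\kappa$, jump function $\kappa q(\kappa u)$, and reach function $\kappa q^*(\kappa u)$. If $\Pi$ is regular with span $c$, then the stretched profile is regular with span $\kappa c$.

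\begin{lemma}\label{lem:limit}
Let $\Pi_1,\ldots,\Pi_J$ be any profiles. Starting from gap $g$, take $m_j$ bold steps of size $\eps_j$ with profile $\Pi_j(\cdot/\kappa_j)$, where $\kappa_j\ge1$, for $j=1,\ldots,J$ in turn. If $\eps_j\to0$, $m_j\eps_j\to\mu_j$, $\kappa_j\to1$ and $g\to x>0$, then the probability that the final gap is zero tends to $\Pr[Z^*\ge x]$.
\end{lemma}

\begin{proof}
Let $M$ be the maximum in \eqref{eq:discrete}, and let $K$ exceed the rates of all the profiles. Let $Z^*_K$ be the maximum of $0$ and those terms in the definition of $Z^*$ that have $u\le K$. Define $M_K$ from $M$ in the same way. A point with $u>K$ has jump $0$ and reach at most $1/K$. Also $\sup_\tau L(\tau)\le Z_K^*$, because each jump is at most its reach. The same reasoning applies to $M$, so
\begin{equation}\label{eq:trunc}
Z_K^*\le\max(Z^*,0)\le Z_K^*+1/K,\qquad M_K\le\max(M,0)\le M_K+1/K.
\end{equation}

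Place each bold step at the time given by the total size of the steps up to and including it. In phase $j$, each step independently has $u\le K$ with probability $K\eps_j$, and $u$ is then uniform on $(0,K)$. These finitely many points therefore converge in distribution to the Poisson points with $u\le K$. Since each $q_j$ has only countably many discontinuities, $M_K$ converges in distribution to $Z^*_K$. By \eqref{eq:trunc}, $\max(M,0)$ converges in distribution to $\max(Z^*,0)$.

It remains to check that $\Pr[Z^*=x]=0$. If $Z^*=x$, then the supremum is attained. Otherwise it would be approached along points with $u\to\infty$, which would give $x\le\sup_\tau L(\tau)\le Z_K^*<x$. Now fix $K$, and condition on the number of points with $u\le K$ in each phase and on their $u$-values in time order. Each of their terms is a constant minus a continuously distributed time, so almost surely none equals $x$. A union over integers $K$ completes the proof.
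\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $x=\delta\mu$.

\medskip\noindent\textbf{The upper bound.} Fix the process, and let $\eps>0$ be small. We first round everything to multiples of $\eps$. Put
\[X_i'=\eps\lfloor X_i/\eps\rfloor,\qquad k_i=\lceil A_i/\eps\rceil,\qquad g_0=\eps\lfloor x/\eps\rfloor-2n\eps>0,\qquad c_j'=\eps\lceil c_j/\eps\rceil.\]
Let $\kappa_j=c_j'/c_j$ if $c_j>0$, and let $\kappa_j=1$ otherwise. The profiles $\tilde\Pi_j=\Pi_j(\cdot/\kappa_j)$ are regular with spans $c_1'\ge\cdots\ge c_J'$, and
\[\E[(X_i'-t)_+\mid\F_{i-1}]\le k_i\eps\,\tilde\Pi_{j_i}(t)\qquad\text{for all }t\ge0.\]
The $k_i$ in phase $j$ sum to at most $m_j=\lceil\mu_j/\eps\rceil+n$. Let $s_j=m_1+\cdots+m_j$ and $s_0=0$.

Consider $s_J$ bold steps of size $\eps$, in which steps $s_{j-1}+1,\ldots,s_j$ use the profile $\tilde\Pi_j$. Let $U_r(g)$ be the probability that steps $r+1,\ldots,s_J$, started from gap $g$, end with a positive gap. The function $U_{s_J}(g)=\mathbf 1\{g>0\}$ is $0$-concave on $[0,\infty)$, and $U_{r-1}=TU_r$, where $T$ is the operator for step $r$. A $c$-concave function is also $c'$-concave for every $c'\ge c$, and it remains so when restricted to the multiples of $\eps$. Because the spans are nonincreasing, backward induction with Lemma \ref{lem:closure} shows that
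\[U_r\text{ is $c_j'$-concave for }s_{j-1}\le r\le s_j,\qquad U_0\le U_1\le\cdots\le U_{s_J}\text{ on the multiples of }\eps.\]

We now follow the rounded process. Let $g_i=(g_{i-1}+k_i\eps-X_i')_+$ if $g_{i-1}>0$, and let $g_i=0$ otherwise. Let $r_0=0$ and
\[r_i=s_{j_i-1}+\sum_{l\le i:\ j_l=j_i}k_l.\]
The index $r_i$ is predictable, and $\max(r_{i-1},s_{j_i-1})\le r_i-k_i\le r_i\le s_{j_i}$. On the event $g_{i-1}>0$, apply Lemma \ref{lem:onestep} to the conditional law of $X_i'$ with $A=k_i\eps$, and then apply Lemma \ref{lem:split}. With $T$ the operator for phase $j_i$, this gives
\[\E[U_{r_i}(g_i)\mid\F_{i-1}]\ge T^{k_i}U_{r_i}(g_{i-1})=U_{r_i-k_i}(g_{i-1})\ge U_{r_{i-1}}(g_{i-1}).\]
On the event $g_{i-1}=0$, both ends of this inequality are zero. Hence $\Pr[g_n>0]\ge\E U_{r_n}(g_n)\ge U_0(g_0)$.

Rounding lowers each $Z_i$ by at most $2n\eps$, so $\max_iZ_i\ge x$ implies that $g_n=0$. Therefore
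\[\Pr\Big[\max_iZ_i\ge x\Big]\le1-U_0(g_0).\]
As $\eps\to0$ with $n$ fixed, the right side tends to $\Pr[Z^*\ge x]$ by Lemma \ref{lem:limit}.

\medskip\noindent\textbf{Optimality.} Start from gap $x$, and in phase $j$ take $m$ bold steps of size $\mu_j/m$, where $m$ is large. Charge each step its size. The hypotheses hold, the charges and labels are deterministic, and $(Z_i)$ is a martingale. When the final gap is zero, $Z_n=x$. By Lemma \ref{lem:limit}, this has probability tending to $\Pr[Z^*\ge x]$ as $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ranges}]
The variable $X_i=Z_i-Z_{i-1}+a_i$ lies in $[0,c_i]$ and has conditional mean at most $a_i$. Since $(X_i-t)_+\le X_i(1-t/c_i)_+$, Theorem \ref{thm:main} applies with $A_i=a_i$, $j_i=i$ and $\Pi_i(t)=(1-t/c_i)_+$.
\end{proof}

\section{Analyzing Operations with Unbounded Delays}\label{sec:application}

We now apply Theorem \ref{thm:main} to a model of contention in which an operation can be delayed for arbitrarily long.

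\subsection{Defining the Model}

A scheduler runs operations one after another. Operation $i$ suffers a delay $X_i\ge0$, and $\F_{i-1}$ is the history before it starts. The scheduler is an adaptive adversary, subject to two rules.
\begin{enumerate}
\item The expected delays $A_i=\E[X_i\mid\F_{i-1}]$ sum to at most $\mu$.
\item However long an operation has waited, its expected remaining delay is at most $b$. That is,
\begin{equation}\label{eq:residual}
\E[(X_i-t)_+\mid\F_{i-1}]\le b\,\Pr[X_i>t\mid\F_{i-1}]\qquad\text{for all }t\ge0.
\end{equation}
\end{enumerate}
We want a tail bound on the total delay $D=\sum_iX_i$ that does not depend on the number of operations.

\subsection{An Exact Analysis}

Let $S(\tau)$ be a compound Poisson process whose jumps arrive at rate $1/b$ and are exponentially distributed with mean $b$.

\begin{theorem}\label{thm:delay}
If the scheduler obeys the two rules and $\delta\mu>b$, then
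\[\Pr[D\ge(1+\delta)\mu]\le\Pr\Big[\sup_{\tau\le\mu}\big(S(\tau)-\tau\big)\ge\delta\mu-b\Big].\]
The right side is the supremum of the left side over all such schedulers and all numbers of operations.
\end{theorem}

\begin{proof}
Let $f(t)$ be the left side of \eqref{eq:residual}. Its right derivative is $-\Pr[X_i>t\mid\F_{i-1}]\le-f(t)/b$, so $f(t)\le A_ie^{-t/b}$. Thus Theorem \ref{thm:main} applies with one phase and $\Pi(t)=e^{-t/b}$. The event $D\ge(1+\delta)\mu$ implies that $Z_n\ge\delta\mu$.

For $u<1/b$, we have $q(u)=b\ln(1/(bu))$ and $q^*(u)=q(u)+b$. For $u\ge1/b$, we have $q(u)=0$ and $q^*(u)\le b$. So the jumps form the process $S$. Every point has reach at most its jump plus $b$, with equality when the jump is positive. Since $\delta\mu>b$, it follows that $Z^*\ge\delta\mu$ exactly when $\sup_{\tau\le\mu}(S(\tau)-\tau)\ge\delta\mu-b$.

For optimality, recall that the extremal processes consist of bold steps whose sizes sum to $\mu$. It is therefore enough to check that $X=p_x(u)$ obeys \eqref{eq:residual}. For $t\ge x-b$, this holds because $X\le x$. For $0\le t<x-b$, note that $X$ is obtained from $Y=q(u)$ by replacing the values $Y\ge x-b$ by their mean. Hence
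\[\E(X-t)_+=\E(Y-t)_+=b\Pr[Y>t]=b\Pr[X>t].\qedhere\]
\end{proof}

\begin{remark}
If the delays are integers and $b\ge1$, then \eqref{eq:residual} gives $f(k+1)\le(1-1/b)f(k)$. Theorem \ref{thm:main} then applies with the geometric profile $\Pi(k)=(1-1/b)^k$, which has span $1$.
\end{remark}

\subsection{Why a Common Range Does Not Suffice}

To use Theorem \ref{thm:KQ} in this model, one must first truncate the delays at some level $c$. A scheduler that imitates $S$ produces about $(\mu/b)e^{-c/b}$ delays above $c$ in expectation. For the truncation to matter with probability at most a small $\eta$, one needs $c$ to be about $b\ln(\mu/(b\eta))$. The exponent in Theorem \ref{thm:KQ} is proportional to $\mu/c$, so it pays this logarithmic factor. Theorem \ref{thm:delay} needs no truncation.

\section{A Fixed Number of Steps}\label{sec:fixed}

When the charges are deterministic, Lemmas \ref{lem:onestep} and \ref{lem:closure} can be used without passing to a limit.

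\begin{theorem}\label{thm:fixed}
Let $\Pi_1,\ldots,\Pi_n$ be regular profiles with rates $\rho_i$, let $A_i=a_i$ be constants with $0<a_i\le1/\rho_i$, and let $x>0$. Suppose that $\E[(X_i-t)_+\mid\F_{i-1}]\le a_i\Pi_i(t)$ for all $i$ and $t\ge0$, and that one of the following holds.
\begin{enumerate}
\item[(a)] All the spans are $0$.
\item[(b)] All the $a_i$ equal $a$, the spans are nonincreasing positive multiples of $a$, and $x$ and all values of the $X_i$ are multiples of $a$.
\end{enumerate}
Let $u_1,\ldots,u_n$ be independent, with $u_i$ uniform on $(0,1/a_i)$, and put $Y_i=q_i(u_i)$ and $Y_i^*=q_i^*(u_i)$. Then
\[\Pr\Big[\max_{i\le n}Z_i\ge x\Big]\le\Pr\Big[\max_{i\le n}\Big(\sum_{l<i}(Y_l-a_l)+Y_i^*-a_i\Big)\ge x\Big].\]
Some process satisfying the hypotheses has $\Pr[Z_n\ge x]$ equal to the right-hand side.
\end{theorem}

\begin{proof}
Let $U_n(g)=\mathbf 1\{g>0\}$ and $U_{i-1}=T_iU_i$, where $T_i$ is the operator for the profile $\Pi_i$ and the step size $a_i$. Let $c_i$ be the span of $\Pi_i$. In each of the two cases, all steps share the same set $\Lambda$. By Lemma \ref{lem:closure} and backward induction, $U_i$ and $U_{i-1}$ are $c_i$-concave on $\Lambda$.

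Let $g_0=x$. Let $g_i=(g_{i-1}+a_i-X_i)_+$ if $g_{i-1}>0$, and let $g_i=0$ otherwise. By Lemma \ref{lem:onestep}, $U_i(g_i)$ is a submartingale. Hence
\[\Pr\Big[\max_iZ_i\ge x\Big]=\Pr[g_n=0]\le1-U_0(x).\]
Bold steps satisfy the hypotheses and give $\Pr[Z_n\ge x]=1-U_0(x)$. By \eqref{eq:discrete}, this is the stated probability.
\end{proof}

\subsection{An Application to Completion Times}\label{sec:fixedapp}

Suppose that $n$ operations run in sequence and that $X_i$ is the duration of operation $i$. Suppose also that the expected remaining time of operation $i$ never exceeds $a_i>0$, in the sense that \eqref{eq:residual} holds with $b=a_i$.

\begin{cor}\label{cor:completion}
In this setting, let $\mu=\sum_ia_i$, and let $Y_1,\ldots,Y_n$ be independent exponential variables with means $a_1,\ldots,a_n$. For any $\delta>0$, the largest possible value of $\Pr[\sum_iX_i\ge(1+\delta)\mu]$ is
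\[\Pr\big[Y_1+\cdots+Y_i\ge\delta\mu+a_1+\cdots+a_{i-1}\text{ for some }i\le n\big].\]
\end{cor}

\begin{proof}
As in the proof of Theorem \ref{thm:delay}, we have $\E[(X_i-t)_+\mid\F_{i-1}]\le a_ie^{-t/a_i}$, and bold steps for this profile obey \eqref{eq:residual}. The profile $e^{-t/a_i}$ has rate $1/a_i$, so Theorem \ref{thm:fixed}(a) applies. In that theorem, $Y_i$ is exponential with mean $a_i$, and $Y_i^*=Y_i+a_i$.
\end{proof}

When all the $a_i$ are equal, this crossing probability is the one that Storopoli \cite{Storopoli} obtains, and evaluates in closed form, for the lower tail of a sum of adapted indicators.

For a small example, take $n=2$ and $a_1=a_2=1$. The worst-case probability that $X_1+X_2\ge3$ is $e^{-1}+e^{-2}\approx0.503$. The convex comparison bound \eqref{eq:hinge}, with $S=Y_1+Y_2$, is $\inf_{0\le t<3}(t+2)e^{-t}/(3-t)\approx0.519$. The best bound from the moment generating function is $9/(4e)\approx0.828$.

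\begin{thebibliography}{99}
\bibitem{Freedman73} D.~Freedman. Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{Ann. Probab.}, 1(6):910--925, 1973.
\end{thebibliography}

\appendix

\section{Log-Convexity and the Ordering of the Spans Are Needed}\label{sec:necessity}

The variable $Z^*$ is defined for arbitrary profiles, and by Lemma \ref{lem:limit} its tail is always a lower bound on the worst case. We show here that it fails to be an upper bound when \eqref{eq:logconvex} is violated. By scaling, we may take $c=1$.

\begin{theorem}\label{thm:necessity}
Let $\Pi$ be a profile that is linear between consecutive integers and violates \eqref{eq:logconvex} with $c=1$. Take $\Pi_1(t)=(1-t)_+$ and $\Pi_2=\Pi$. Then for some $\mu_1,\mu_2,\delta>0$, there is a process that satisfies the remaining hypotheses of Theorem \ref{thm:main} and violates \eqref{eq:main}.
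\end{theorem}

In particular, the profile $\Pi(t)=(1-t/2)_+$ shows that \eqref{eq:main} can fail when a phase of range $1$ is followed by a phase of range $2$.

\begin{proof}
Suppose that \eqref{eq:main} always holds. Let $H$ be the function \eqref{eq:H} for $\Pi$, and let $V_m(g)=\Pr[Z^*\ge g]$ for a single phase with profile $\Pi$ and budget $m$. Fix $x>0$ and $\theta\in(0,1)$. Take $\mu_1=a$ small, $\mu_2=m$, and $\delta\mu=x+1-a$.

Consider a process whose first phase is one step of charge $a$, equal to $1-\theta$ with probability $a/(1-\theta)$ and to $0$ otherwise. In the second phase, it takes small bold steps. By Lemma \ref{lem:limit}, its probability of reaching the target can be made arbitrarily close to
\[V_m(x+1)+\frac{a}{1-\theta}\big(V_m(x+\theta)-V_m(x+1)\big).\]
In the Poisson process, outside an event of probability $O(a^2)$, the first phase has at most one jump and none of its points reaches the target. So the right side of \eqref{eq:main} is
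\[V_m(x+1)+a\big(V_m(x)-V_m(x+1)\big)+O(a^2).\]
Comparing the two as $a\to0$ gives $V_m(x+\theta)\le(1-\theta)V_m(x)+\theta V_m(x+1)$.

Next let $m\to0$. We claim that $V_m(g)=mH(g)+o(m)$ whenever $g>0$ is not an integer. By \eqref{eq:Hlattice}, $H$ is continuous at such a $g$. A single point with $u\le H(g+m)$ is enough to make $Z^*\ge g$. Conversely, suppose that $Z^*\ge g$ and that no point has $u\le H(g)$. Then every jump is at most $\lfloor g\rfloor$. There must be either two positive jumps, or one positive jump and another point with reach at least $g-\lfloor g\rfloor$. This has probability $O(m^2)$, which proves the claim. It follows that
\begin{equation}\label{eq:needed}
H(x+\theta)\le(1-\theta)H(x)+\theta H(x+1)
\end{equation}
when $x$ and $x+\theta$ are not integers. By left-continuity, \eqref{eq:needed} holds for all $x>0$.

We now use the notation from the proof of Lemma \ref{lem:chord}. Since \eqref{eq:logconvex} fails, there is a $k\ge0$ with $\pi_{k+1}>0$ and $\beta_{k+1}<\beta_k+1$. The line through $(k,\pi_k)$ and $(k+1,\pi_{k+1})$ supports the convex function $\Pi$ and vanishes at $\beta_k>k+1$. So both $k$ and $k+1$ are minimizers in \eqref{eq:Hlattice} at $\beta_k$.

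Choose $\theta$ so small that $x=\beta_k-\theta$ satisfies $x>k+1$ and $x+1>\beta_{k+1}$, and let $w=x-k$. Both inequalities in \eqref{eq:two} are equalities, so
\[H(x+\theta)=(1-\theta)\frac{\pi_k}{w}+\theta\frac{\pi_{k+1}}{w}.\]
But $H(x)\le\pi_k/w$, and \eqref{eq:beta} gives $H(x+1)\le\pi_{k+2}/(w-1)<\pi_{k+1}/w$. This contradicts \eqref{eq:needed}.
\end{proof}

\end{document}
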